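# A Short Proof of the Approximation Schemes for a Class-Constrained Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the class-constrained knapsack problem of Xavier and Miyazawa, items are packed in compartments. A compartment holds items of one class, has size between $d_{\min}$ and $d_{\max}$, and needs a wall of size $d$. Items and walls share a knapsack of size $K$, and the packed value is to be maximized. Xavier and Miyazawa proved that the problem has a polynomial time approximation scheme when $d_{\min}=0$. We give a short, self-contained proof of this theorem. The algorithm computes shortest paths in a graph built from ordinary knapsack tables, and its analysis is one rearrangement of an optimal solution. It uses no linear programming and no bin packing subroutine. The same algorithm also gives their fully polynomial scheme for instances with a constant number of sizes in each class.

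**Key Words:** Approximation schemes, knapsack with compartments, dynamic programming.

## 1 Introduction

An instance of G-KNAPSACK consists of a set $S=\{1,\dots,n\}$ of items and numbers $K$, $d$, $d_{\min}$ and $d_{\max}$. Item $e$ has a size $s_e$, a value $v_e$ and a class. All numbers are non-negative rationals, and $s(A)$ and $v(A)$ denote the total size and value of a set $A$. A *compartment* is a non-empty set $C$ of items of one class with $d_{\min}\le s(C)\le d_{\max}$. A *solution* is a possibly empty sequence $Q=(C_1,\dots,C_g)$ of disjoint compartments such that
$$\sum_{j=1}^{g}\bigl(s(C_j)+d\bigr)\le K .$$
The goal is to maximize $v(Q)=\sum_j v(C_j)$, and OPT denotes the maximum.

Xavier and Miyazawa [11] studied this problem as a model for cutting steel rolls in two phases. The compartments are the intermediate rolls, and the walls are the material lost to the knife.

A polynomial time approximation scheme (PTAS) finds, for each fixed $0<\epsilon<1$, a solution of value at least $(1-\epsilon)\mathrm{OPT}$ in polynomial time. The scheme is fully polynomial (an FPTAS) if its time is polynomial in $1/\epsilon$ as well.

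**Results:** We give a new proof of the main theorem of [11] (Theorem 4.6 there): *G-KNAPSACK with $d_{\min}=0$ has a PTAS.* The numbers of classes, sizes and compartments are unrestricted. The scheme takes $(n+1)^{O(1/\epsilon^2)}$ arithmetic operations.

The idea is to draw the items as points in the plane, with rank by class and size on one axis and value on the other. We show that some near-optimal solution can be built one compartment at a time so that, at every moment, $O(1/\epsilon^2)$ rectangles separate the items already packed from those still to be packed. A dynamic program only has to remember these rectangles.

The same algorithm gives the FPTAS of [11] (Theorem 3.5 there), in which $d_{\min}$ is arbitrary but each class has at most a constant number of different sizes. Some restriction is needed, since [11] also shows that the general problem has no polynomial time approximation within any positive factor unless $P=NP$.

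**Related Work:** The proof in [11] scales the values as Ibarra and Kim [8] do and combines solutions of one-class subproblems by dynamic programming. For each subproblem it rounds the values a second time and enumerates candidate item sets by the method of Chekuri and Khanna [4]. A candidate is packed by the bin packing scheme of Fernandez de la Vega and Lueker [6] when it needs many compartments, and by the LP-based scheme of Frieze and Clarke [7] when it needs few. Our proof dispenses with the second rounding, the enumeration of candidates, both imported schemes, and the distinction between many and few compartments. (See also the journal paper [12]. Our comparisons refer to the report [11].)

The theorem contains Kellerer's PTAS [10] for $b$ identical knapsacks: take one class, $d>s(S)$ and $K=bd+s(S)$. Arbitrary capacities are treated in [4], and more efficiently by Jansen [9]. The closest simplification we know is by Borodin, Pankratov and Salehi-Abari [3]. They combine linear grouping with a bin-by-bin dynamic program for identical knapsacks and unit values, where one may assume that the smallest items are the ones packed. The recent scheme of Alemán Espinosa, Ibrahimpur and Swamy [2] for identical machines under a norm budget first selects the items, then enumerates configurations and rounds a fractional assignment.

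Several ingredients below are known, although we prove everything we use. Value scaling comes from [8], and the shifting of groups of items is the linear grouping of [6]. Giving up the least valuable bins and separating expensive from cheap items are standard for multiple knapsacks [4, 9]; see also the overview in [5]. Dynamic programming over all regions of bounded complexity was used by Adamaszek and Wiese [1] for independent sets of rectangles. Our contribution is the choice of states, which lets one dynamic program select and pack the items together, and the rearrangement showing that these states suffice.

**Organization:** Section 2 gives the algorithm. Section 3 derives the FPTAS. Section 4, which does not depend on Section 3, derives the PTAS.

## 2 Generic Algorithm

Number the items by class, within a class by non-decreasing size, and among equal sizes by non-increasing value. Let $S_c$ be the set of items of class $c$, and let $S_{<c}$ be the set of items of all earlier classes. Both are intervals of $\{1,\dots,n\}$.

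The *box* spanned by a non-empty set $A\subseteq S$ is
$$[A]=\Bigl\{e\in S:\ \min A\le e\le\max A,\quad \min_{a\in A}v_a\le v_e\le \max_{a\in A}v_a\Bigr\},$$
and $[\emptyset]=\emptyset$. Every interval is a box, and $A\subseteq B$ implies $A\subseteq[A]\subseteq[B]$. Let $\mathcal F_r$ be the family of all unions of at most $r$ boxes. Every box is spanned by at most four items, so $\mathcal F_r$ has at most $(n+1)^{4r}$ members and can be listed directly.

A solution $(C_1,\dots,C_g)$ is *$r$-simple* if there is a chain $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_g$ in $\mathcal F_r$ with
$$C_j\subseteq X_j\setminus X_{j-1}\qquad (j=1,\dots,g).$$
If $d_{\min}>0$, we also require that $C_j$ contain every item of its class in $X_j\setminus X_{j-1}$. This extra condition is needed only for the FPTAS.

The algorithm in Figure 1 competes with all $r$-simple solutions.

---

ALGORITHM $G(r,\epsilon)$

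1. For each positive number $P$ among $v_1,\dots,v_n$, do steps 2–5.
2. &emsp;Let $L=\epsilon P/n$. Let $v'_e=1+\lfloor \min(v_e,P)/L\rfloor$ for each item $e$, and let $V=v'(S)$.
3. &emsp;Create a vertex $(X,w)$ for each $X\in\mathcal F_r$ and $w\in\{0,\dots,V\}$.
4. &emsp;For each pair $X\subseteq Y$ in $\mathcal F_r$, class $c$ and $u\in\{1,\dots,V\}$, find a set $C\subseteq (Y\setminus X)\cap S_c$ with $v'(C)=u$ and $s(C)$ minimum. If $C$ exists and is a compartment, add the arcs $(X,w)\to(Y,w+u)$ for $0\le w\le V-u$, each with label $C$ and length $s(C)+d$.
5. &emsp;Among the vertices $(X,w)$ at distance at most $K$ from $(\emptyset,0)$, take one with largest $w$. Record the sequence of labels on a shortest path to it.
6. Return the most valuable recorded sequence, or the empty solution if none was recorded.

---

Figure 1: The algorithm for both approximation schemes.

Step 1 guesses the largest value in the solution, and step 2 turns the values into positive integers with $V\le n+n^2/\epsilon$. Step 4 uses the usual knapsack table. For a list of items $e_1,e_2,\dots$, the least size $\mu_i(u)$ of a subset of the first $i$ items with rounded value $u$ satisfies
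$$\mu_i(u)=\min\{\mu_{i-1}(u),\ \mu_{i-1}(u-v'_{e_i})+s_{e_i}\},$$
where $\mu_0(0)=0$ and unattainable entries are infinite. The graph in step 5 is acyclic and has at most $|\mathcal F_r|^2nV^2$ arcs. Hence the algorithm takes $(n+1)^{O(r)}/\epsilon^2$ arithmetic operations, on numbers of polynomial length.

**Lemma 2.1** *Algorithm $G(r,\epsilon)$ returns a solution whose value is at least $(1-\epsilon)v(O)$ for every $r$-simple solution $O$.*

*Proof.* The labels on a path lie in successive differences of a chain, so they are disjoint. Thus a path of length at most $K$ from $(\emptyset,0)$ to $(X,w)$ gives a solution of rounded value $w$.

Let $O=(C_1,\dots,C_g)$ have the chain $X_0,\dots,X_g$. We may assume $v(O)>0$. Consider the iteration in which $P$ is the largest value of an item of $O$.

For the pair $X_{j-1}\subseteq X_j$, the class of $C_j$ and $u=v'(C_j)$, step 4 finds a non-empty set $C$ with $s(C)\le s(C_j)$. If $d_{\min}=0$, then $C$ is a compartment. If $d_{\min}>0$, then $C\subseteq C_j$, and so $C=C_j$ because the rounded values are positive. In both cases the arcs are added. Therefore $(X_g,v'(O))$ is at distance at most $K$ from $(\emptyset,0)$, and the recorded solution $Q$ has $v'(Q)\ge v'(O)$.

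Every item satisfies $v_e\ge Lv'_e-L$, and every item of $O$ satisfies $Lv'_e\ge v_e$. Hence
$$v(Q)\ \ge\ Lv'(Q)-nL\ \ge\ Lv'(O)-\epsilon P\ \ge\ (1-\epsilon)v(O).\qquad\square$$

## 3 The FPTAS

**Theorem 3.1** *For every constant $k$, algorithm $G(k+1,\epsilon)$ is an FPTAS for the instances of G-KNAPSACK with at most $k$ different sizes in each class.*

*Proof.* Say that items with the same class and size have the same *type*. Each type is an interval, listed by non-increasing value. Order the compartments $C_1,\dots,C_g$ of an optimal solution by class. Empty them and refill them in this order, giving each as many items of each type as it had before, and always taking the first unused items of the type. No compartment changes size, and the total value does not decrease.

Let $X_j=S_{<c}\cup C_1\cup\dots\cup C_j$, where $c$ is the class of $C_j$. This set consists of $S_{<c}$ and an initial interval of each type of class $c$, so it belongs to $\mathcal F_{k+1}$. With $X_0=\emptyset$, these sets form a chain, and $(X_j\setminus X_{j-1})\cap S_c=C_j$. Thus some optimal solution is $(k+1)$-simple, and Lemma 2.1 applies. $\square$

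## 4 The PTAS

In this section $d_{\min}=0$. We first rearrange the compartments of one class, and then read off a chain from the result. The rearrangement is used only in the analysis.

### 4.1 Rearranging the Items

Let $D_1,\dots,D_b$ be disjoint sets of items with union $U'$. A set $R\subseteq U'$ is a *run* if

- (i) $[R]\cap U'=R$, and
- (ii) whenever $e<f$ are items of $R$ with $e\in D_i$ and $f\in D_j$, we have $i\le j$.

**Lemma 4.1** *Let $t\ge2$ be an integer, and let $U$ be the union of $b\ge1$ disjoint compartments of one class. There are disjoint, possibly empty sets $D_1,\dots,D_b\subseteq U$, each of size at most $d_{\max}$, whose union $U'$ has value at least $(1-2/t)v(U)$ and can be partitioned into at most $t^2+1$ runs.*

*Proof.* Let $q=\lfloor b/t\rfloor$ and $\tau=v(U)/(tb)$. Index the compartments by non-increasing value and discard the contents of the last $q$. This loses at most $v(U)/t$. Call a remaining item *cheap* if its value is at most $\tau$, and *expensive* otherwise.

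*Cheap items.* For $j\le b-q$, let $\ell_j$ be the total size of the cheap items in compartment $j$. Take all cheap items out and scan them in increasing order, starting with $j=1$. Put the current item in compartment $j$ if the cheap items there would still have total size at most $\ell_j$. Otherwise discard the item and increase $j$ by one.

When we leave compartment $j$, the items put there and the item just discarded have total size greater than $\ell_j$. All cheap items together have size $\sum_j\ell_j$, so we never leave compartment $b-q$. Hence fewer than $b$ items are discarded, and the loss is at most $b\tau=v(U)/t$. The cheap items that are kept form one run: they were placed in order, and their box contains no expensive item.

*Expensive items.* Let these be $e_1<\dots<e_p$, so that their sizes are non-decreasing. If $p=0$ we are done. Each has value greater than $\tau$, so
$$p\le tb<t^2(q+1).$$
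Take them out. Item $e_a$ leaves a *slot* of size $s_{e_a}$ in its compartment. List the slots in the order $a=1,\dots,p$, and cut the list into at most $t^2$ consecutive blocks of at most $q+1$ slots each. Sort each block by compartment index. Then extend the last block by $q$ new slots of size $d_{\max}$, one in each of the empty compartments $b-q+1,\dots,b$, in this order. Every block is still sorted by compartment index.

Now put $e_a$ in the slot at position $a+q$ of the list, for $a=1,\dots,p$. Sorting moved each slot by at most $q$ positions. So this slot is either new or was left by an item $e_{a'}$ with $a'\ge a$, and in both cases $e_a$ fits.

The items placed in one block form a run. They are consecutive among the expensive items and their box contains no cheap item, which gives (i). The block is sorted, which gives (ii).

Let $D_j$ be the final contents of compartment $j$. For $j\le b-q$ its size has not increased, and for $j>b-q$ it holds at most one item. Thus $s(D_j)\le d_{\max}$ for all $j$. The total loss is at most $2v(U)/t$, and there are at most $t^2+1$ runs. $\square$

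The proof includes the case $b<t$ of few compartments. There $q=0$, every block is a single slot, and the expensive items stay where they were.

### 4.2 The Approximation Scheme

**Theorem 4.2** *G-KNAPSACK with $d_{\min}=0$ has a PTAS. More precisely, for $0<\epsilon<1$ and $t=\lceil3/\epsilon\rceil$, algorithm $G(t^2+2,\,1/t)$ returns a solution of value at least $(1-\epsilon)\mathrm{OPT}$ in $(n+1)^{O(1/\epsilon^2)}$ arithmetic operations.*

*Proof.* Take an optimal solution. For each class $c$ that it uses, apply Lemma 4.1 to the compartments of that class, obtaining sets $D_{c,1},D_{c,2},\dots$ and their runs. Let $O$ be the sequence of non-empty sets $D_{c,j}$ in lexicographic order of $(c,j)$. These sets are compartments because $d_{\min}=0$. We have added no item and have not increased the number of compartments, so $O$ is a solution. Its value is at least $(1-2/t)\mathrm{OPT}$.

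For a run $R$ of class $c$, let $R_j=R\cap(D_{c,1}\cup\dots\cup D_{c,j})$, and define
$$X_{c,j}=S_{<c}\ \cup\bigcup_{R}\,[R_j],$$
where $R$ ranges over the at most $t^2+1$ runs obtained for class $c$. Then $X_{c,j}\in\mathcal F_{t^2+2}$. Each box $[R_j]$ lies in $S_c$ and grows with $j$, so the sets $X_{c,j}$ form a chain in lexicographic order.

By (i), every item of $O$ in $[R_j]$ belongs to $R$. By (ii), $R_j$ is an initial segment of $R$, so $[R_j]\cap R=R_j$. Hence the items of $O$ in $X_{c,j}$ are exactly those of $D_{c,j}$ and of the compartments before it. The sets $X_{c,j}$ with $D_{c,j}\ne\emptyset$, preceded by $\emptyset$, therefore show that $O$ is $(t^2+2)$-simple.

By Lemma 2.1, the returned solution has value at least
$$(1-1/t)(1-2/t)\,\mathrm{OPT}\ \ge\ (1-\epsilon)\,\mathrm{OPT}.$$
The time bound is that of Section 2 with $r=t^2+2$. $\square$

## 5 Conclusion

Both approximation schemes of Xavier and Miyazawa follow from one dynamic program over unions of boxes. With at most $k$ sizes in each class, $k+1$ boxes suffice for an optimal solution. With $d_{\min}=0$ and arbitrary sizes, $O(1/\epsilon^2)$ boxes suffice for a solution within a factor $1-\epsilon$ of the optimum. The gain is in the simplicity of the algorithm and its proof, and we claim no improvement in running time.

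## References

[1] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, pages 400–409, 2013.

[2] D. Alemán Espinosa, S. Ibrahimpur and C. Swamy. Approximation algorithms for norm-budgeted packing problems. arXiv:2607.12437, 2026.

[3] A. Borodin, D. Pankratov and A. Salehi-Abari. A simple PTAS for the dual bin packing problem and advice complexity of its online version. arXiv:1708.01657, 2017.

[4] C. Chekuri and S. Khanna. A PTAS for the multiple knapsack problem. In *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*, pages 213–222, 2000.

[5] L. Chen, T. Hu, Y. Mao, Y. Chen, L. Mei, A. Zhang, G. Chen and G. Zhang. Near-tight approximation algorithms for bottleneck multiple knapsack problems. arXiv:2605.05233, 2026.

[6] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

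[7] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15:100–109, 1984.

[8] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468, 1975.

[9] K. Jansen. Parameterized approximation scheme for the multiple knapsack problem. Bericht Nr. 0909, Institut für Informatik, Universität zu Kiel, 2009.

[10] H. Kellerer. A polynomial time approximation scheme for the multiple knapsack problem. In *Proceedings of RANDOM-APPROX*, LNCS 1671, pages 51–62, 1999.

[11] E. C. Xavier and F. K. Miyazawa. Approximation schemes for a class-constrained knapsack problem. Technical Report IC-03-012, Instituto de Computação, Universidade Estadual de Campinas, 2003.

[12] E. C. Xavier and F. K. Miyazawa. Approximation schemes for knapsack problems with shelf divisions. *Theoretical Computer Science*, 352:71–84, 2006.
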